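\documentclass[a4paper,12pt]{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[english]{babel}

\numberwithin{equation}{section}

\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\N}{\mathbb{N}}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{proposition}[theo]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem*{algorithm}{Algorithm}

\title{A Short Proof of the Logarithmic Regret Bounds\\ for the Parking Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Ankirchner and Thiel have shown that their indifference level updating algorithm has logarithmic regret in the repeated parking problem with unknown Poisson intensity, and that this rate is minimax optimal. We give short, self-contained proofs of both results. The upper bound, for the unchanged algorithm, follows from the variances of four sample means once the equation for the threshold is multiplied by its random denominator. The lower bound follows from the Cauchy--Schwarz inequality, averaged over pairs of nearby constant intensities. No smoothness of the intensity is needed.
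\end{abstract}
\begin{center}\footnotesize
  \begin{tabular}{r@{ : }p{10cm}}
      {\itshape 2020 MSC} & Primary: 60G40, 93E35; secondary: 62C20, 68Q32.\\
      {\itshape Keywords} & parking problem, optimal stopping, minimax regret, ratio estimator.
  \end{tabular}
\end{center}

\section*{Introduction}

A driver on a one-way street wants to park near her destination. She discovers a free lot only on reaching it, and she cannot return to a lot she has passed. If the free lots form a Poisson process of known intensity, then she should drive up to a certain position $b^*$, the indifference level, and take the first free lot from there on. If the intensity is unknown but the trip is repeated, then she can try to learn $b^*$ from her earlier trips. How much does the learning cost?

Ankirchner and Thiel \cite{AT} prove that the cost over $T$ rounds, called the regret, is of order $\ln T$. Their indifference level updating (ILU) algorithm attains this order uniformly over a class of smooth intensities, and no policy attains a smaller order on that class. The purpose of this article is to prove these two theorems more simply.

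The ILU algorithm solves an empirical version of the equation for $b^*$. Its estimators are truncated and involve logarithms and quotients of random quantities that may vanish, which makes them awkward to analyze one by one. However, both sides of the empirical equation have the \emph{same} denominator: the fraction of trips on which the driver has passed her destination. After multiplication by this fraction, every term is a globally Lipschitz function of sample means, and this remains so when the fraction is zero. By monotonicity it suffices to evaluate the equation at the deterministic point $b^*$. The mean square error (MSE) of the threshold is therefore controlled by elementary variances.

For the lower bound we use that $n$ trips do not reliably distinguish two constant intensities whose distance is of order $1/\sqrt n$. Sliding such a pair along an interval shows that the average MSE in round $n$ is at least of order $1/n$. It remains to sum over $n$.

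\subsubsection*{Comparison with the literature}

For the parking problem with known distribution see \cite{MM} and, in continuous time, \cite{ST}. Bayesian learning within a single trip is studied in \cite{ABT}. The model, the algorithm and the two theorems considered here are due to \cite{AT}, which contains the only earlier proofs that we know of. We keep the outline of those proofs. The loss in one round is compared with the squared error of the threshold, and each epoch is shown to contribute a bounded regret. The lower bound is obtained by averaging over constant intensities, with every trip observed up to the first free lot after the destination. No result of \cite{AT} is assumed.

The simplification lies in the estimates. In \cite[Sections 4 and 5]{AT} the MSE bound is the outcome of sixteen auxiliary statements. They involve the Dvoretzky--Kiefer--Wolfowitz inequality, Doob's maximal inequality, a grid argument, an inverse binomial moment and several exceptional events. Proposition \ref{prop:mse} replaces all of them and uses none of these tools. The lower bound in \cite[Section 7]{AT} truncates the policy, converts it into an estimator of the intensity, and applies the van Trees inequality \cite{GL} with a beta prior. We work with the policy itself and need only the second moment of a likelihood ratio. Finally, we integrate the first derivative of the expected cost, where \cite{AT} uses a second order Taylor expansion. This is why the smoothness assumption disappears.

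The devices we use are classical. Locating the root of a monotone estimating equation through its values at fixed points is standard, see \cite[Chapter 5]{vdV}. Clearing the denominator of a ratio of means is familiar from Fieller's method \cite{Fieller}; for moment bounds on ratios see \cite{DL}. The two-point inequality \eqref{eq:twopoint} is a form of the constrained risk inequality of Brown and Low \cite{BL}, and its proof by Cauchy--Schwarz can be found in Duchi and Ruan \cite{DR}. Averaging a two-point bound over shifts is the idea behind the Ziv--Zakai bounds \cite{ZZ,CZZ}.

\section{The parking problem with known intensity}

Throughout we fix $S<0$ and $L>1$, set
\[
a:=\frac{\ln 2}{|S|}+\frac1L, \qquad H:=e^{L|S|},
\]
and assume, as in \cite{AT}, that $a<L$. (There $a$ is called $L_{low}$.) The street is $[S,\infty)$ and the destination is $0$. The free lots are the jump times of a right-continuous Poisson process $(N_t)_{t\ge S}$ with $N_S=0$ and measurable intensity $\lambda:[S,\infty)\to[a,L]$. A driver who uses the threshold $b\in[S,0]$ parks at $\tau_b:=\inf\{t\ge b: N_t>N_b\}$ and pays $|\tau_b|$.

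Let $\Lambda(y):=\int_y^0\lambda(u)\,du$ for all $y\ge S$, so that $\Lambda$ is negative on $(0,\infty)$. Then
\begin{align}\label{eq:survival}
P(\tau_b>y)=e^{\Lambda(y)-\Lambda(b)}\quad\text{for } y\ge b,
\qquad 1\le e^{\Lambda}\le H\quad\text{on }[S,0].
\end{align}
In particular $e^{-Ly}\le P(\tau_0>y)\le e^{-ay}$ for $y\ge0$, and hence
\begin{align}\label{eq:moments}
\phi:=E[\tau_0]=\int_0^\infty e^{\Lambda(y)}\,dy\in\Big[\frac1L,\frac1a\Big],
\qquad E[\tau_0^2]\le\frac2{a^2}.
\end{align}
Since $a|S|>\ln2$, we have $\int_S^0e^{\Lambda(y)}dy\ge(e^{a|S|}-1)/a>1/a\ge\phi$. Thus exactly one $b^*=b^*(\lambda)\in(S,0)$ satisfies the indifference equation
\begin{align}\label{eq:indiff}
\int_{b^*}^0e^{\Lambda(y)}\,dy=\phi .
\end{align}
For constant $\lambda$ the equation reads $e^{-\lambda b^*}-1=1$, so that $b^*(\lambda)=-\ln(2)/\lambda$.

\subsubsection*{Optimality gap}

The optimality gap of a threshold $b$ is $\Delta_\lambda(b):=E|\tau_b|-E|\tau_{b^*}|$. The following lemma serves for both regret bounds. The derivative in its proof is the one computed in the proof of \cite[Theorem 1.1]{AT}.

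\begin{lemma}[Quadratic gap]\label{lem:gap}
For all $b\in[S,0]$,
\[
\frac{a}{2H}\,(b-b^*)^2\le\Delta_\lambda(b)\le\frac{LH}{2}\,(b-b^*)^2 .
\]
In particular, $b^*$ is the unique optimal threshold.
\end{lemma}

\begin{proof}
Take expectations in $|\tau_b|=-b+\int_b^\infty\operatorname{sgn}(y)\mathbf 1_{\{\tau_b>y\}}\,dy$. By \eqref{eq:survival}--\eqref{eq:indiff},
\[
E|\tau_b|=-b+e^{-\Lambda(b)}\Big(\phi-\int_b^0e^{\Lambda(y)}\,dy\Big)
=-b+e^{-\Lambda(b)}\int_{b^*}^be^{\Lambda(y)}\,dy .
\]
Hence $\Delta_\lambda$ is Lipschitz, and for almost every $b$
\[
\Delta_\lambda'(b)=\int_{b^*}^b\lambda(b)\,e^{\Lambda(y)-\Lambda(b)}\,dy .
\]
The integrand lies in $[a/H,LH]$, and therefore so does $\Delta_\lambda'(b)/(b-b^*)$. Integrating $\Delta_\lambda'$ from $b^*$ gives the claim.
\end{proof}

\section{Learning the optimal threshold}

The trip is now repeated in rounds $n=0,1,2,\dots$, and the driver knows only $S$ and $L$. Under $P_\lambda$, let $N^0,N^1,\dots$ be independent copies of $N$, and let $\tau^n_b$ be defined from $N^n$ as $\tau_b$ is from $N$.

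\begin{defi}[Policy and regret]
A policy $\pi=(\pi_n)_{n\ge0}$ consists of random thresholds in $[S,0]$, where $\pi_0$ is deterministic and $\pi_n$ is a measurable function of the observed paths $(N^k_t: S\le t\le\tau^k_{\pi_k})$, $k<n$. Its regret up to round $T$ is
\[
\cR^\pi_\lambda(T):=\sum_{n=0}^TE_\lambda[\Delta_\lambda(\pi_n)].
\]
\end{defi}

\begin{defi}[Epoch]
For $l\ge0$, epoch $l$ is the block $\cT_l:=\{2^l-1,\dots,2^{l+1}-2\}$ of $2^l$ consecutive rounds.
\end{defi}

We recall the algorithm of \cite[Section 2]{AT}, with its conventions for $\ln0$ written out.

\begin{algorithm}[{\bf Indifference level updating (ILU)}]
All rounds of epoch $l$ use the same threshold $\hat b_l$. Start with $\hat b_0:=0$. For $l\ge1$ put $m:=2^{l-1}$ and $b:=\hat b_{l-1}$, and obtain $\hat b_l$ as follows.
\begin{enumerate}
\item With sums over $i\in\cT_{l-1}$, form the sample means
\begin{align*}
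\hat p&:=\frac1m\sum_i\mathbf 1_{\{\tau^i_b>0\}},
&\hat G(y)&:=\frac1m\sum_i\mathbf 1_{\{\tau_b^i>y\}},\quad y\in[b,0],\\
\hat X&:=\frac1m\sum_i\tau_0^i\,\mathbf 1_{\{\tau^i_b>0\}},
&\hat I(y)&:=\frac1m\sum_i(N^i_b-N^i_y),\quad y\in[S,b].
\end{align*}
\item If $\hat p>0$, set $\hat\phi:=\min\{\max\{1/L,\hat X/\hat p\},1/a\}$ and, for $y\in[S,0)$,
\[
\hat\Lambda(y):=\begin{cases}
\min\{\ln\hat G(y)-\ln\hat p,\ L|S|\},& y>b,\\
\min\{\hat I(y)-\ln\hat p,\ L|S|\},& y\le b.
\end{cases}
\]
If $\hat p=0$, set $\hat\phi:=1/L$ and $\hat\Lambda:=L|S|$ on $[S,0)$.
\item Let $\hat b_l$ be the solution in $[S,0]$ of $\int_{\hat b_l}^0e^{\hat\Lambda(y)}\,dy=\hat\phi$ if there is one, and let $\hat b_l:=S$ otherwise.
\end{enumerate}
\end{algorithm}

Since $\tau_0^i=\tau_b^i$ on $\{\tau_b^i>0\}$, only observed quantities enter. The algorithm thus defines a policy, denoted by $ILU(L)$. Note also that $\hat\Lambda\ge0$, because $\hat p\le\hat G(y)\le1$ and $\hat I(y)\ge0$.

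\section{Main results}

\begin{defi}[Environment classes]
Let $\cB(L)$ be the set of measurable functions $\lambda:[S,\infty)\to[a,L]$. Let $\cM(L)$ be the set of continuously differentiable $\lambda\in\cB(L)$ with $|\lambda'|\le L$.
\end{defi}

The next two statements contain Theorems 3.3 and 3.4 of \cite{AT}, both of which are formulated for $\cM(L)$.

\begin{theo}[Upper bound for ILU]\label{thm:upper}
There is a constant $C=C(S,L)<\infty$ such that
\[
\sup_{\lambda\in\cB(L)}\cR_\lambda^{ILU(L)}(T)\le C\ln(T+2)\qquad\text{for all }T\in\N .
\]
In particular, this bound holds on $\cM(L)$.
\end{theo}

We prove this in Sections \ref{sec:mse} and \ref{sec:upper}.

\begin{theo}[Minimax lower bound]\label{thm:lower}
There is a constant $c=c(S,L)>0$ such that
\[
\inf_{\text{policy }\pi}\ \sup_{\lambda\in\cM(L)}\cR^\pi_\lambda(T)\ge c\ln(T+1)\qquad\text{for all }T\in\N .
\]
\end{theo}

We prove this in Section \ref{sec:lower}. Both proofs give explicit constants, which we have not tried to optimize.

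\section{MSE of the ILU threshold}\label{sec:mse}

Let $M:=H+2/a$, and write $\|\cdot\|$ for the $L^2$ norm.

\begin{proposition}\label{prop:mse}
For all $\lambda\in\cB(L)$ and $l\ge1$, with $m=2^{l-1}$,
\[
E_\lambda[(\hat b_l-b^*)^2]\le\frac{9M^8}{m}.
\]
\end{proposition}

\begin{proof}
The threshold $b=\hat b_{l-1}$ is determined before epoch $l-1$, so it is independent of the processes $N^i$, $i\in\cT_{l-1}$. We condition on $b$ and treat it as a constant.

\medskip\noindent
\underline{Step 1: The sample means.} Each of $\hat p$, $\hat X$, $\hat G(y)$, $\hat I(y)$ is an average of $m$ i.i.d.\ variables. By \eqref{eq:survival}, and since $\tau_0$ is independent of $\{\tau_b>0\}$, their expectations are
\[
p:=e^{-\Lambda(b)},\qquad X:=p\,\phi,\qquad G(y):=p\,e^{\Lambda(y)},\qquad I(y):=\Lambda(y)-\Lambda(b).
\]
A single summand is an indicator, a variable between $0$ and $\tau_0^i$, or a Poisson variable. Its variance is at most $1$, $2/a^2$ or $L|S|$, respectively, and hence at most $M^2$. So each of the four sample means is within $M/\sqrt m$ of its expectation in $L^2$.

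\medskip\noindent
\underline{Step 2: Clearing the denominator.} The definitions of $\hat\phi$ and $\hat\Lambda$ give, for $y\in[S,0)$,
\begin{equation}\label{eq:cleared}
\begin{aligned}
\hat p\,\hat\phi&=\min\big\{\max\{\hat p/L,\hat X\},\ \hat p/a\big\},\\
\hat p\,e^{\hat\Lambda(y)}&=\begin{cases}
\min\{\hat G(y),\ H\hat p\},&y>b,\\
\min\{e^{\hat I(y)},\ H\hat p\},&y\le b.
\end{cases}
\end{aligned}
\end{equation}
This includes the case $\hat p=0$, in which both sides vanish. The same identities hold with all hats removed, because $1/L\le\phi\le1/a$ and $e^{\Lambda}\le H$.

Each right-hand side in \eqref{eq:cleared} is a function of $\hat p\in[0,1]$ and one other sample mean, and it is $M$-Lipschitz in each of the two arguments. For the last one, note that $u\mapsto\min\{e^u,Hq\}$ has slope at most $H$ if $q\in[0,1]$. Step 1 therefore yields
\begin{align}\label{eq:errors}
\|\hat p\,\hat\phi-p\,\phi\|\le\frac{2M^2}{\sqrt m},
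\qquad
\big\|\hat p\,e^{\hat\Lambda(y)}-p\,e^{\Lambda(y)}\big\|\le\frac{2M^2}{\sqrt m},\quad y\in[S,0).
\end{align}

\medskip\noindent
\underline{Step 3: Evaluating at $b^*$.} The function $f(z):=\hat\phi-\int_z^0e^{\hat\Lambda(y)}dy$ is continuous on $[S,0]$, increases with slope at least $1$, and has $f(0)>0$. Thus either $f(\hat b_l)=0$, or $\hat b_l=S<b^*$ and $f(S)>0$. In both cases $|\hat b_l-b^*|\le|f(b^*)|$. Using also $|\hat b_l-b^*|\le|S|$, and then \eqref{eq:indiff}, we obtain
\begin{align*}
p\,|\hat b_l-b^*|&\le|S|\,|\hat p-p|+|\hat p\,f(b^*)|\\
&\le|S|\,|\hat p-p|+|\hat p\,\hat\phi-p\,\phi|
+\int_{b^*}^0\big|\hat p\,e^{\hat\Lambda(y)}-p\,e^{\Lambda(y)}\big|\,dy .
\end{align*}
By Minkowski's inequality, Step 1 and \eqref{eq:errors},
\[
p\,\|\hat b_l-b^*\|\le\frac{M|S|+2M^2+2M^2|S|}{\sqrt m}\le\frac{3M^2(1+|S|)}{\sqrt m}.
\]
The claim follows, since both $1/p$ and $1+|S|$ are at most $H\le M$.
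\end{proof}

\section{Proof of Theorem \ref{thm:upper}}\label{sec:upper}

Let $\lambda\in\cB(L)$. By Lemma \ref{lem:gap} and Proposition \ref{prop:mse}, epoch $l\ge1$ contributes at most
\[
2^l\cdot\frac{LH}2\cdot\frac{9M^8}{2^{l-1}}=9LHM^8
\]
to the regret. Epoch $0$ contributes at most $LHS^2/2$, which is smaller. The rounds $0,\dots,T$ meet $1+\lfloor\log_2(T+1)\rfloor\le3\ln(T+2)$ epochs. Hence the theorem holds with $C=27LHM^8$. \qed

\section{Lower bound: Proof of Theorem \ref{thm:lower}}\label{sec:lower}

We identify a number $\lambda\in[a,L]$ with the corresponding constant intensity, which belongs to $\cM(L)$. Fix a policy $\pi$ and set
\[
r_n(\lambda):=E_\lambda[(\pi_n-b^*(\lambda))^2],
\qquad
\delta:=\min\Big\{\frac{L-a}2,\ \Big(\frac{|S|}a+\frac1{a^2}\Big)^{-1/2}\Big\}.
\]

\begin{proposition}\label{prop:lower}
For all $n\ge1$,
\[
\int_a^Lr_n(\lambda)\,d\lambda\ge\frac{\delta^3}{32L^4\,n}.
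\]
\end{proposition}

\begin{proof}
Let $\cG_n$ be generated by the paths $N^k$ stopped at $\tau_0^k$, $k<n$. Since $\tau^k_{\pi_k}\le\tau^k_0$, induction on $n$ shows that $\pi_n$ is $\cG_n$-measurable. The $k$-th stopped path is described by the count $N^k_0\sim\mathrm{Poi}(\lambda|S|)$, the positions of these $N_0^k$ jumps, and the independent variable $\tau_0^k\sim\mathrm{Exp}(\lambda)$. Given the count, the positions form an ordered uniform sample from $[S,0]$, whatever $\lambda$ is. Hence, for $\lambda,\mu\in[a,L]$, the density of $P_\mu$ with respect to $P_\lambda$ on $\cG_n$ is
\[
Z=\prod_{k=0}^{n-1}\Big(\frac\mu\lambda\Big)^{N_0^k+1}e^{-(\mu-\lambda)(|S|+\tau_0^k)} .
\]
By Tonelli's theorem, this formula also shows that $r_n$ is measurable.

Now take $h:=\delta/\sqrt n$, $\lambda\in[a,a+\delta]$ and $\mu:=\lambda+h\le L$. From $E_\lambda[z^{N_0^k}]=e^{\lambda|S|(z-1)}$ and $E_\lambda[e^{-2h\tau_0^k}]=\lambda/(\lambda+2h)$ we get
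\[
E_\lambda[Z^2]=\bigg[e^{|S|h^2/\lambda}\Big(1+\frac{h^2}{\lambda(\lambda+2h)}\Big)\bigg]^n
\le\exp\Big(nh^2\Big(\frac{|S|}a+\frac1{a^2}\Big)\Big)\le e .
\]
On the other hand, $b^*(\mu)-b^*(\lambda)=h\ln(2)/(\lambda\mu)\ge h/(2L^2)$. The triangle inequality and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:twopoint}
\begin{aligned}
\frac h{2L^2}&\le E_\mu|\pi_n-b^*(\mu)|+E_\lambda\big[Z\,|\pi_n-b^*(\lambda)|\big]\\
&\le\sqrt{r_n(\mu)}+\sqrt{e\,r_n(\lambda)}
\le2\sqrt{r_n(\mu)+r_n(\lambda)} .
\end{aligned}
\end{equation}
Squaring and integrating over $\lambda\in[a,a+\delta]$, we arrive at
\[
\frac{\delta^3}{16L^4\,n}\le\int_a^{a+\delta}\big(r_n(\lambda+h)+r_n(\lambda)\big)\,d\lambda
\le2\int_a^Lr_n(\lambda)\,d\lambda .\qedhere
\]
\end{proof}

We bound the supremum of the regret from below by an average over $[a,L]$. Lemma \ref{lem:gap} and Proposition \ref{prop:lower} then yield
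\[
\sup_{\lambda\in\cM(L)}\cR^\pi_\lambda(T)
\ge\frac{a}{2H(L-a)}\sum_{n=1}^T\int_a^Lr_n(\lambda)\,d\lambda
\ge c\sum_{n=1}^T\frac1n\ge c\ln(T+1),
\]
where $c:=a\delta^3/(64HL^4(L-a))$ depends on neither $\pi$ nor $T$. This proves Theorem~\ref{thm:lower}. \qed

\end{document}
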